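# Approximation of the batch consolidation problem with large orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $k$-batch consolidation problem, splittable orders are processed in as few unit batches as possible, each holding at most $k$ pairwise compatible items. We ask how hard the problem remains when every order is at least $L$, for a positive integer $L$. Processing the items separately is then a $(1+\frac1L)$-approximation. We show that, unless P = NP, the best polynomial-time factor is $1+\Theta(1/L^2)$, uniformly in $k\in\{2,3,\dots,\infty\}$. An algorithm that puts at most two items in a batch achieves $1+\frac1{L(L+1)}$, while $1+\frac1{1200L(L+1)}$ is NP-hard. On the same instances, the worst-case ratio between the optima with and without a finite limit $k\ge2$ is exactly $1+\frac1{kL(L+1)}$. Finally, for arbitrary orders we prove, non-algorithmically, an approximate min-max relation of Tutte–Berge type. It implies that once every order is raised by one batch, two items per batch suffice to leave no more capacity unused than any solution of the original instance.

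*Key words:* $k$-batch consolidation problem, large orders, inapproximability, approximation algorithm, bounded degree spanning tree

## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ items whose edges mark the compatible pairs, and let each item $v$ have a positive rational order $r(v)$. A *batch* holds positive amounts of some pairwise compatible items, with total at most 1. A *solution* is a family of batches that together hold $r(v)$ of every item $v$. The *$k$-batch consolidation problem* asks for a smallest solution with at most $k$ items in each batch. We denote its size by $OPT_k(G,r)$. Throughout, $k\ge2$, and $k=\infty$ means that there is no limit.

The model comes from steel production [8]. For $k=\infty$ it contains the clique partition problem, so it is NP-hard to approximate within $n^\epsilon$ for some $\epsilon>0$ [10]. Chang et al. [2] gave a $\frac32$-approximation for $k=2$. Hong, Park and Chang [7] gave a $(2H_k-1)$-approximation for fixed $k$, where $H_k$ is the $k$th harmonic number. Both algorithms cut the orders into pieces without looking at $G$, and then cover the pieces by batches.

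The instances that encode clique partition have tiny orders. At the other extreme, it is shown in [7] that full batches can be stripped from an order, at no loss, until it falls below $\deg(v)+1$. This suggests a question that we have not found in the literature: *how much of the difficulty survives when every order fills several batches?* For a positive integer $L$, call an instance *$L$-large* if $r(v)\ge L$ for all $v$. Processing each item separately wastes less than one batch per item, which gives the factor $1+\frac1L$. It turns out that the right scale is $1/L^2$, and that the limit $k$ matters only on that scale. For $L$-large instances we prove the following.

* A polynomial algorithm finds a solution with at most two items per batch and at most $OPT_\infty+\frac n{L+1}$ batches. This is a $(1+\frac1{L(L+1)})$-approximation for every $k$ (Theorem 4.3).
* Unless P = NP, the factor $1+\frac1{1200L(L+1)}$ cannot be achieved for any $k$, even on bipartite graphs (Theorem 3.2).
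* For finite $k$, the supremum of $OPT_k/OPT_\infty$ is exactly $1+\frac1{kL(L+1)}$ (Theorem 5.1).

For $L=1,2,3$ our factors are $\frac32,\frac76,\frac{13}{12}$. On $L$-large instances they improve on all the guarantees quoted above, except for a tie when $k=2$ and $L=1$. The approach of [2, 7] cannot reach this scale, because every deterministic way of cutting the orders without looking at $G$ loses a factor of at least $1+\frac1{3L+1}$ (Proposition 4.4).

Our lower bound on the optimum deletes a set $Y$ of items and rounds up the total order of each remaining component. We also show that, for arbitrary orders, this bound is within $|Y|$ of $OPT_2$ for a suitable $Y$ (Theorem 6.1). That proof does not give a polynomial algorithm.

The problem is related to packing splittable items with cardinality constraints [3, 5], which is the case of a complete graph $G$ and admits approximation schemes [5]. The case $k=\infty$ has also been studied as bin packing with conflicts and item fragmentation [4].

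Our methods are closer to work on trees and separators. The exchange arguments follow the pattern of Win [11] and of Fürer and Raghavachari [6] for spanning trees of bounded degree, and Theorem 6.1 can be read as a weighted form of their theory. Lemma 4.1 is a relative of the balanced crown decomposition of Casel et al. [1], in which we need the body to be covered by trees of bounded degree. Rounding a transportation solution along its acyclic support goes back to Lenstra, Shmoys and Tardos [9], and is also used in [1].

Section 2 collects three basic facts. Sections 3 and 4 prove the inapproximability and the approximation. Section 5 determines the cost of the limit $k$, and Section 6 proves the min-max relation.

## 2 Preliminaries

A batch is *full* if its total is 1, and *pure* if it holds a single item. Full pure batches are listed with multiplicities, so that our solutions have polynomial encoding length. For $S\subseteq V$ put
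$$r(S)=\sum_{v\in S}r(v),\qquad d(S)=\lceil r(S)\rceil-r(S).$$
We identify a subgraph with its vertex set in this notation. For $Y\subseteq V$ define
$$\beta_r(Y)=\sum_{K}\lceil r(K)\rceil ,$$
where $K$ runs over the components of $G-Y$.

**Proposition 2.1** *For every $Y\subseteq V$ and every $k$, we have $\beta_r(Y)\le OPT_\infty(G,r)\le OPT_k(G,r)$.*

**PROOF.** At least $\lceil r(K)\rceil$ batches meet $K$, and no batch meets two components of $G-Y$. □

The *incidence graph* of a solution is the bipartite graph that joins each batch to the items it holds. The next fact is Proposition 2.1 of [7]. For $k=\infty$, apply it with $k=n$.

**Proposition 2.2** *For every $k$, some optimal solution has a forest as its incidence graph.*

**Proposition 2.3** *Let $(G,r)$ be $L$-large, and let $T$ be a rooted tree in $G$ in which every vertex has at most $L$ children. Then the items of $T$ can be processed in $\lceil r(T)\rceil$ batches of at most two items. All these batches are full, except possibly one pure batch of the root.*

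**PROOF.** By induction, process the subtrees of the children of the root $v$. Each leaves at most one batch that is not full, and this batch is pure. Fill these batches with $v$, which takes less than $L\le r(v)$ in total. Put the rest of $v$ in pure batches, all full except possibly the last. As at most one batch is not full, there are $\lceil r(T)\rceil$ batches. □

## 3 Inapproximability

Any instance can be made $L$-large at a known cost. Given $(G,r)$, let $\varepsilon=\min\{\frac12,\min_v r(v)/L\}$. Attach to every item $v$ exactly $L$ new leaves, each with order $L+\varepsilon$, and raise the order of $v$ by $L(1-\varepsilon)$. The resulting *padded instance* $(G',r')$ is $L$-large. It is bipartite if $G$ is.

**Lemma 3.1** *For every $k$, we have $OPT_k(G',r')=OPT_k(G,r)+L(L+1)n$. Moreover, a solution of $(G',r')$ with $N$ batches yields in polynomial time a solution of $(G,r)$ with at most $N-L(L+1)n$ batches.*

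**PROOF.** A leaf attached to $v$ can be processed in $L+1$ batches together with the amount $1-\varepsilon$ of $v$. Doing this for all $Ln$ leaves extends any solution of $(G,r)$, which proves "$\le$".

Conversely, take a solution of $(G',r')$ and a leaf attached to $v$. The leaf lies in $b\ge L+1$ batches. Apart from the leaf, these hold at most $b-L-\varepsilon$ of $v$ and nothing else. Replace them by $b-L-1$ full pure batches of $v$. This saves $L+1$ batches and lowers the processed amount of $v$ by at most $1-\varepsilon$. After all leaves are treated, at least $r(v)$ of each $v$ is still processed, and we trim the excess. □

We use the following result of Chang et al. [2], as stated in [7, Section 3]. *Unless P = NP, the 2-batch consolidation problem on bipartite graphs cannot be approximated within $1.0021$.* On a bipartite graph no batch can hold three items, so the value of $k$ is irrelevant.

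**Theorem 3.2** *Let $L\ge1$ and $k\in\{2,3,\dots,\infty\}$. Unless P = NP, no polynomial algorithm approximates the $k$-batch consolidation problem within $1+\frac1{1200L(L+1)}$ on $L$-large bipartite instances.*

**PROOF.** Suppose there is such an algorithm. Take a bipartite instance $(G,r)$ with optimum $OPT$, and note that $n\le2\,OPT$. Run the algorithm on the padded instance and convert its output by Lemma 3.1. The result exceeds $OPT$ by at most
$$\frac{OPT+L(L+1)n}{1200L(L+1)}\le\frac{OPT/2+2\,OPT}{1200}<0.0021\,OPT.$$
This implies P = NP. □

## 4 Approximation

### 4.1 Forest-based algorithm

The algorithm first divides the graph, ignoring the orders. One part is covered by trees that are large enough to absorb a loss of one batch each. The other part consists of small components, separated from the rest by a few items.

**Lemma 4.1** *Given $G$ and $L\ge1$, one can find in polynomial time a partition of $V$ into a set $X$, the members of a family $\mathcal K$, and the vertex sets of a family $\mathcal T$ of trees in $G$, such that*

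1. *every $K\in\mathcal K$ is a component of $G-X$ with at most $L$ vertices;*
2. *every tree in $\mathcal T$ has maximum degree at most $L+1$;*
3. *$|X|+|\mathcal T|\le \frac n{L+1}$.*

**PROOF.** We maintain a spanning forest $F$ of $G$ with maximum degree at most $L+1$, starting with no edges. A tree of $F$ is *small* if it has at most $L$ vertices, and *big* otherwise. A *hub* is a vertex of degree $L+1$ in $F$. Its *branches* are the components obtained by deleting it from its tree. We use two operations.

*Cutting.* If a hub has a branch with more than $L$ vertices, delete the edge from the hub to that branch. The hub keeps $L$ neighbours, so both resulting trees are big.

*Merging.* Suppose that no cut is possible. Then each tree has at most one hub, since a second hub would lie in a branch of the first together with at least $L$ of its neighbours. Call the small trees and the branches of the hubs *pieces*. They are disjoint, have at most $L$ vertices each, and contain no hub.

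Mark all small trees. As long as a marked piece is adjacent in $G$ to an unmarked hub, mark that hub and all its branches.

Suppose that some marked piece $P$ is incident with an edge $uw\in E$ such that $u\in P$, $w\notin P$, and $w$ is not a hub. Tracing back the marks gives a sequence
$$P_0,x_1,P_1,\dots,x_j,P_j=P\qquad(j\ge0).$$
Here $P_0$ is a small tree, the $x_i$ are distinct hubs, $x_i$ is adjacent in $G$ to $P_{i-1}$, and $P_i$ is a branch of $x_i$. For each $i$, replace the edge of $F$ from $x_i$ to $P_i$ by an edge of $G$ from $x_i$ to $P_{i-1}$. The result is a forest with the same numbers of small and big trees, and $P$ is now one of its small trees.

The hubs keep their degrees. Each piece is joined to the rest of the forest by at most one edge, so its vertices have degree at most $L$. All other degrees are unchanged. In particular $u$ and $w$ have degree at most $L$, and we may add the edge $uw$. This lowers the number of small trees and does not lower the number of big trees.

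A cut raises the number of big trees and creates no small tree. Hence there are at most $n$ merges and at most $n$ cuts.

When neither operation applies, let $X$ be the set of marked hubs, $\mathcal K$ the family of marked pieces, and $\mathcal T$ the family of big trees without a marked hub. These partition $V$. Every edge of $G$ that leaves a marked piece ends in a hub, and that hub is marked. This gives property 1, and property 2 is clear. Finally, $|X|+|\mathcal T|$ is the number of big trees, which gives property 3. □

The items of $X$ are now used to fill the capacity that the small components leave unused.

**Algorithm 4.2**

**Step 1** *Compute $X$, $\mathcal K$ and $\mathcal T$ by Lemma 4.1.*

**Step 2** *Choose $f(x,K)\ge0$ for the adjacent pairs $x\in X$, $K\in\mathcal K$, maximizing $\varphi=\sum f(x,K)$ subject to*
$$\sum_K f(x,K)\le r(x)\quad(x\in X),\qquad \sum_x f(x,K)\le d(K)\quad(K\in\mathcal K).$$

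**Step 3** *Add a node $o$ and put $f(x,o)=r(x)-\sum_Kf(x,K)$. Cancel cycles, preserving the sum at every node, until the support of $f$ is a forest on $X\cup\mathcal K\cup\{o\}$. Root the tree containing $o$ at $o$. Root every other tree that meets $X$ at a node of $X$.*

**Step 4** *Apply Proposition 2.3 to every tree of $\mathcal T$, rooted at a leaf, and to a spanning tree of every $K\in\mathcal K$. If $K$ has a parent $x$ in Step 3, root its spanning tree at a neighbour of $x$.*

**Step 5** *With each $x\in X$, fill the unused capacity $d(K)$ of its children $K$, as far as $r(x)$ lasts. Process the rest of $x$ in as few pure batches as possible.*

The unused capacity of $K$ lies in a pure batch of a neighbour of its parent. Hence the output is a solution with at most two items per batch. All steps take polynomial time.

**Theorem 4.3** *On an $L$-large instance, Algorithm 4.2 uses at most $\beta_r(Y)+\frac n{L+1}$ batches for some $Y\subseteq V$. Consequently, it is a $(1+\frac1{L(L+1)})$-approximation on $L$-large instances for every $k\in\{2,3,\dots,\infty\}$.*

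**PROOF.** Let $x\in X$. In Step 3, the values on the edges at $x$ sum to $r(x)$, and the edge to a child $K$ has value at most $d(K)$. So the amount of $x$ left for pure batches is at most the value on its parent edge, and is zero if $x$ is a root. That value is $f(x,o)$ if the parent is $o$, and is less than 1 otherwise. In every case $x$ needs at most $f(x,o)+1$ pure batches.

Since $\sum_xf(x,o)=r(X)-\varphi$, the total number of batches is at most
$$\sum_{T\in\mathcal T}\lceil r(T)\rceil+\sum_{K\in\mathcal K}\lceil r(K)\rceil+r(X)-\varphi+|X|
\;\le\; r(V)+\sum_{K\in\mathcal K}d(K)-\varphi+\frac n{L+1}.$$

By the max-flow min-cut theorem, there is $Y\subseteq X$ with
$$\varphi=r(Y)+\sum_{K\in\mathcal K'}d(K),$$
where $\mathcal K'$ consists of the members of $\mathcal K$ with a neighbour in $X\setminus Y$. The members of $\mathcal K\setminus\mathcal K'$ are components of $G-Y$. Therefore
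$$\beta_r(Y)\ge r(V)-r(Y)+\sum_{K\in\mathcal K\setminus\mathcal K'}d(K)=r(V)+\sum_{K\in\mathcal K}d(K)-\varphi .$$
This proves the first claim. The second follows from Proposition 2.1 and $OPT_k\ge r(V)\ge Ln$. □

**A tight example of Theorem 4.3** Let $G$ be a path on $n=(L+1)t$ items, each with order $L+\frac1n$. By Proposition 2.3, the optimum is $Ln+1$. Step 1 may return $t$ subpaths of $L+1$ items each, and the algorithm then uses $Ln+t$ batches. The ratio tends to $1+\frac1{L(L+1)}$ as $t$ grows.

### 4.2 Decomposition schemes

The algorithms of [2, 7] are based on *decomposition schemes*. Such a scheme is a deterministic rule that cuts each order into finitely many pieces, depending only on the value of the order and on $k$ and $L$. The pieces are then placed in batches without further splitting. No such scheme attains an error of order $1/L^2$.

**Proposition 4.4** *For every $L\ge1$, every $k\ge2$ and every decomposition scheme, there is an $L$-large instance on which even an optimal placement of the pieces uses at least $(1+\frac1{3L+1})OPT_k$ batches.*

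**PROOF.** Consider the pieces into which the scheme cuts the order $L+\frac12$. Choose a rational $\alpha\in(0,\frac12)$ such that $\alpha+\sigma$ is not an integer for any subset sum $\sigma$ of these pieces. Take a path of three items with orders $L+\alpha$, $L+\frac12$ and $L+\frac12-\alpha$. By Proposition 2.3, the optimum is $3L+1$.

In a solution of that size all batches are full. The batches that meet the first item hold all of it and some pieces of the middle item, and their total is an integer. The choice of $\alpha$ excludes this, so the scheme needs at least $3L+2$ batches. □

Disjoint copies give arbitrarily large instances with the same ratio.

## 5 The cost of the limit $k$

Theorem 4.3 already shows that the limit $k$ has little effect on large orders. Its worst-case effect can be determined exactly.

**Theorem 5.1** *Let $L\ge1$ and let $k\ge2$ be finite. Every $L$-large instance satisfies*
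$$OPT_k\le OPT_\infty+\frac n{k(L+1)} .$$
*The supremum of $OPT_k/OPT_\infty$ over $L$-large instances equals $1+\frac1{kL(L+1)}$.*

**PROOF.** Take an optimal solution for $k=\infty$ whose incidence graph is a forest, and root each tree at a batch. Call a batch *crowded* if it holds more than $k$ items. As long as there is one, choose a crowded batch $B$ with no crowded batch below it. At least $k$ of its items are children of $B$.

*Case 1: some child $u$ of $B$ has a pure batch $Q$.* Then $Q$ is a child of $u$. Let $w$ be another child of $B$. Let $a$ be the amount of $w$ in $B$, and let $q$ be the amount of $u$ in $Q$. Move the amount $a$ of $w$ from $B$ to $Q$, and the amount $\min\{a,q\}$ of $u$ from $Q$ to $B$.

The total of $B$ does not increase. The batch $Q$ has total $\max\{a,q\}\le1$ and holds only items from the compatible pair $\{u,w\}$. The incidence graph remains a rooted forest: $w$ becomes a child of $Q$, and $Q$ becomes a root if $u$ has left it. Thus $B$ loses an item, and no batch is added.

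*Case 2: no child of $B$ has a pure batch.* A child $u$ then has an amount less than 1 in each of its batches, so it lies in at least $L+1$ batches. At least $L$ of them are children of $u$, and each of these has a child item. Hence the subtree of $u$ contains at least $L+1$ items.

Move the amounts of $k$ children of $B$ into one new batch. This batch is the root of a new tree with at least $k(L+1)$ items. The new tree contains no crowded batch, so it is never changed again.

Each step removes items from a crowded batch and creates no new crowded batch, so the process ends. The trees created in Case 2 are disjoint, so at most $\frac n{k(L+1)}$ batches are added. This proves the inequality. Together with $OPT_\infty\ge Ln$, it bounds the ratio from above.

For the lower bound, take a complete graph on $kt$ items, each with order $\frac1{kt}$. Here $OPT_\infty=1$ and $OPT_k=t$. By Lemma 3.1, the padded instance has ratio
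$$\frac{L(L+1)kt+t}{L(L+1)kt+1},$$
which tends to $1+\frac1{kL(L+1)}$ as $t$ grows. □

## 6 A min-max relation

In this section the orders are arbitrary. We show that the lower bound of Proposition 2.1 needs a correction of at most one batch per deleted item.

In a solution with two items per batch, the shared batches form a graph. Exchanging an edge of this graph changes the amounts along a whole cycle. For this reason we measure progress by a concave function of the amounts, where [6] uses degrees.

**Theorem 6.1** *For every instance $(G,r)$ there is a set $Y\subseteq V$ such that*
$$\beta_r(Y)\le OPT_\infty(G,r)\le OPT_2(G,r)\le\beta_r(Y)+|Y| .$$

**PROOF.** Only the last inequality needs proof.

*Perturbation.* By the supply-demand form of Hall's theorem, a list of cliques can carry a solution, one batch per clique, if and only if every $S\subseteq V$ meets at least $\lceil r(S)\rceil$ members of the list. So both $OPT_2$ and $\beta_r$ depend only on the numbers $\lceil r(S)\rceil$. Let $M$ be a common denominator of the orders. Lowering each order by $\frac1{M(n+1)}$ preserves these numbers. We may therefore assume that $r(S)$ is not an integer for any nonempty $S\subseteq V$.

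*Plans.* Add a dummy item $z$, compatible with all items, to represent unused capacity. A *plan* is a family of full batches of at most two items such that

* exactly $r(v)$ of each $v\in V$ is processed, together with any amount of $z$;
* no batch holds $z$ alone;
* the two-item batches are the edges of a forest on $V\cup\{z\}$.

A plan exists: process each item separately and fill its last batch with $z$. Removing $z$ from a plan gives a solution, so every plan has at least $OPT_2$ batches.

The forest of a plan is a spanning tree, since a component without $z$ would have an integral total order. This tree determines the plan. Indeed, if $S$ is the side of a tree edge that does not contain $z$, then the end in $S$ has the amount $r(S)-\lfloor r(S)\rfloor$ in that batch. So there are finitely many plans, and we identify each with its tree.

For a plan $T$ and $x\in V\cup\{z\}$, put
$$\Phi_x(T)=\sum_e a_e(1-a_e),$$
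where $e$ runs over the edges of $T$ at $x$, and $a_e$ is the amount of $x$ in $e$.

Let $X$ be a set containing $z$. Plans $T$ and $T'$ are *$X$-equivalent* if they have the same edges meeting $X$, and the components of $T-X$ and $T'-X$ have the same vertex sets. Each edge meeting $X$ then has the same sides, and hence the same amounts, in both plans. In particular the plans have equal values of $\Phi_x$ for $x\in X$. They process the same amount of $z$, so they also have equal size. Moreover, they are $X'$-equivalent whenever $z\in X'\subseteq X$.

*Choice of $Y$.* Let $x_0=z$. Among the plans of minimum size, let $T_0$ minimize $\Phi_z$. Given $x_0,\dots,x_i$ and $T_i$, put $X_i=\{x_0,\dots,x_i\}$, and let $\mathcal P_i$ be the set of plans that are $X_i$-equivalent to $T_i$.

If some item outside $X_i$ has no pure batch in any plan of $\mathcal P_i$, call it $x_{i+1}$, and let $T_{i+1}$ minimize $\Phi_{x_{i+1}}$ over $\mathcal P_i$. Then $\mathcal P_{i+1}\subseteq\mathcal P_i$. If there is no such item, stop.

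Let $X$, $T$ and $\mathcal P$ be the final set, plan and family, and put $Y=X\setminus\{z\}$. No item of $Y$ has a pure batch in $T$. Every item outside $X$ has a pure batch in some plan of $\mathcal P$.

*Claim: no edge of $G$ joins two components of $T-X$.*

Suppose that $uw$ is such an edge. In every plan of $\mathcal P$, the tree path from $w$ to $u$ meets $X$. Its edges that meet $X$, and the directions in which they are traversed, are the same for all these plans. This is because contracting the components outside $X$ gives the same tree.

Let $x_i$ be the vertex of $X$ with least index on this path. Let $a$ and $b$ be its amounts in the path edges towards $w$ and towards $u$, respectively. Exchanging the names $u$ and $w$ if necessary, assume that $a\ge b$.

Now choose $T'\in\mathcal P$ in which $u$ has a pure batch, and let $w=v_0,v_1,\dots,v_q=u$ be the path in $T'$. Define $\theta$ as the minimum, over $0\le j<q$, of the amount of $v_j$ in the batch $v_jv_{j+1}$. Then $0<\theta<1$. Make the following changes:

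* in each batch $v_jv_{j+1}$, replace the amount $\theta$ of $v_j$ by $v_{j+1}$;
* in one pure batch of $u$, replace the amount $\theta$ of $u$ by $w$.

All batches stay full, and the processed amount of every item is preserved. The edge $uw$ enters the tree. At least one batch on the path becomes pure, so the two-item batches again form a forest.

If a batch now holds $z$ alone, discarding it gives a smaller plan. This is impossible, since all plans in $\mathcal P$ have minimum size. So we obtain a plan $T''$ of the same size. The two amounts of $x_i$ have become $a+\theta$ and $b-\theta$, whence
$$\Phi_{x_i}(T'')-\Phi_{x_i}(T')=2\theta(b-a)-2\theta^2<0 .$$
Since $T'\in\mathcal P_i$, we have $\Phi_{x_i}(T')=\Phi_{x_i}(T_i)$. If $i=0$, this contradicts the choice of $T_0$. If $i\ge1$, the path avoids $X_{i-1}$, so the exchange takes place inside one component of $T'-X_{i-1}$. Then $T''\in\mathcal P_{i-1}$, which contradicts the choice of $T_i$. The claim follows.

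*Counting.* By the claim, the components of $T-X$ are exactly those of $G-Y$. Root $T$ at $z$. For each component $K$, the parent edge of its top vertex holds a positive amount of that vertex. The batches lying entirely within $K$ are full, so there are at most $\lceil r(K)\rceil-1$ of them.

No member of $X$ has a pure batch, so every remaining batch is an edge of $T$ that meets $X$. Such an edge is the parent edge either of an item of $Y$ or of the top vertex of a component. Therefore $T$ has at most
$$\sum_K\bigl(\lceil r(K)\rceil-1\bigr)+\sum_K1+|Y|=\beta_r(Y)+|Y|$$
batches. □

Write $r+1$ for the orders $r(v)+1$.

**Corollary 6.2** *Every instance satisfies*
$$OPT_2(G,r+1)\le\max_{Y\subseteq V}\beta_r(Y)+n\le OPT_\infty(G,r)+n .$$

**PROOF.** Apply Theorem 6.1 to $r+1$, and note that $\beta_{r+1}(Y)+|Y|=\beta_r(Y)+n$. □

The added orders total exactly $n$. So after this increase, two items per batch suffice to leave no more capacity unused than any solution for $r$, however many items that solution puts in a batch.

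Corollary 6.2 also explains the connection with bounded degree trees. Let $D\ge2$ be an integer, and suppose that $G-Y$ has at most $(D-2)|Y|+1$ components for every $Y\subseteq V$. Give every item the order $D-2+\frac1n$. Then $\beta_r(Y)\le(D-2)n+1$ for all $Y$, so the orders $D-1+\frac1n$ fit in $(D-1)n+1$ batches of at most two items.

By Proposition 2.2, we may assume that the shared batches form a forest. A tree with $s$ items needs at least $(D-1)s+1$ batches, so this forest is a spanning tree. The branches at a vertex of degree $\delta$ meet at least $(D-1)(n-1)+\delta$ distinct batches, so $\delta\le D$. We recover Win's theorem [11] that such a graph has a spanning tree of maximum degree at most $D$. His hypothesis is slightly weaker, allowing $(D-2)|Y|+2$ components in a connected graph.

## 7 Further research

Theorems 3.2 and 4.3 determine the approximability of $L$-large instances only up to the constant in front of $\frac1{L(L+1)}$. By Theorem 5.1, solutions with two items per batch cannot be guaranteed a factor below $1+\frac1{2L(L+1)}$ against $OPT_\infty$. We do not know whether this factor can be attained in polynomial time. It is also open whether a set $Y$ and a solution with at most two items per batch and at most $\beta_r(Y)+|Y|$ batches can be found in polynomial time. This would be a weighted counterpart of the algorithm of Fürer and Raghavachari.
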